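# Additive Free Conditional Min-Entropies: Classification for Affine and Multipartite Resource Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free conditional min-entropy (FCME) of Ji and Chitambar measures the uncertainty of an observer who may use only the free operations of a quantum resource theory. We ask which theories make it additive. We consider finite-dimensional, closed and convex static theories that allow tensor products, swaps and discarding, and that have free states. Additivity on two identical copies already implies full additivity. Additivity forces every state to be free. It also forces a total preorder on the observables of all systems, such that the free operations span exactly the maps respecting that order. Together with a converse, this classifies the additive theories defined by linear constraints. For multipartite theories containing all local operations, the FCME is additive exactly when the free operations are all the channels compatible with one total causal order of the parties, with ties allowed. In that setting, regularization produces no further additive entropies. Outside these two classes the order does not determine the theory, as we show by constructing a continuum of additive theories with the same order.

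## I. Introduction

A quantum resource theory (QRT) specifies which channels an experimenter may use [2]. Such a restriction changes what can be learned from a system, and Ji and Chitambar [1] built it into the definition of entropy. Their free conditional min-entropy takes the operational formula for the conditional min-entropy [3] and optimizes it over free operations only. A related construction for convex cones appears in Ref. [4].

The ordinary conditional min-entropy is additive on product states. The FCME is in general only subadditive [1, Proposition 4], and violations of additivity are known for the separable cone [4], [5]. Some restrictions do preserve additivity. The semidefinite description of causally ordered networks [6], [7] leads to product rules [8] and to network min-entropies [9], and the extended conditional min-entropy of bipartite channels is additive [10]. A tensor-product condition on support functions is also a hypothesis of the generalized asymptotic equipartition property [11].

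These works verify, refute or assume a product rule for a given set. We ask the inverse question, which we have not seen posed: *if the FCME is additive, what must the resource theory be?*

The starting point is that swapping two systems is free. Suppose one task asks an observer to move information from $A$ to $B$, and a second task asks for the reverse. An observer facing both can hand the input of each task to the other as its answer. The two scores then become correlated, even though neither task has been solved. Additivity survives only if information can really be moved in one of the two directions.

### A. Main contribution

Our results concern the monoidal QRTs of Definition 1.

- First, additivity on two copies of every state implies additivity on all pairs of states (Proposition 1). Hence every such theory with a resourceful state violates additivity on two identical copies (Corollary 1).
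- Second, every additive theory assigns degrees to its observables in a totally ordered monoid, and its free operations span exactly the maps that do not raise the degree (Theorem 2). Every such assignment gives an additive theory (Theorem 1). This classifies the additive *affine* theories, namely those defined by linear constraints (Corollary 2).
- Third, among multipartite theories containing all local operations, affine or not, the additive ones are exactly the causally ordered networks. Their entropies are also the only additive regularized FCMEs in this class (Theorem 3).
- Fourth, there is a continuum of additive theories that are not affine. One of them contains all Clifford unitaries (Theorem 4). We do not classify the nonaffine theories in general.

Several ideas used here have precedents. Correlating two tasks is the mechanism behind counterexamples to perfect parallel repetition [12] and behind the guess-your-neighbor's-input game [13]. Dually, process matrices with opposite signalling directions cannot be tensored [14], [15]. These are the closest earlier results to our necessity statements, and they concern fixed models with given parties. Our sufficiency proofs multiply dual certificates in the standard way [8], [16]. Proposition 1 resembles the direct-sum reductions of Ref. [17]. The algebra in Theorem 2 parallels the description of parabolic subalgebras through their annihilators [18].

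### B. Organization of the paper

Section II fixes the setting, and Sec. III derives the first consequences of additivity. Sections IV and V treat affine and multipartite theories, respectively. Section VI gives the nonaffine examples, and Sec. VII concludes. The proofs are in Appendices A–E.

## II. Preliminaries

### A. Systems and maps

All systems are finite-dimensional, $\#$ is the trivial system, and logarithms are binary. The real space of Hermitian operators, or *observables*, on $A$ is $\mathbb H^A$. A *map* $X\colon A\to B$ is a real linear map $\mathbb H^A\to\mathbb H^B$, extended complex linearly when needed. Its adjoint is $X^\dagger$, and its Choi operator is $J_X=\sum_{i,j}|i\rangle\langle j|\otimes X[|i\rangle\langle j|]$. We write $X\le Y$ when $Y-X$ is completely positive (CP).

For a state $\sigma$, the *replacer* $R_\sigma$ is the channel $\mathrm{tr}[\cdot]\,\sigma$. The replacer that outputs the uniform state $\pi$ is denoted by $\Pi$. It lies in the interior of the CP cone.

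Maps $X\colon A\to B$ and $W\colon B\to A$ have the nondegenerate pairing
$$\langle W,X\rangle:=\mathrm{Tr}(W\circ X),$$
where $\mathrm{Tr}$ is the trace of a linear transformation. Under this pairing the two CP cones are dual to each other. Any replacer pairs to $1$ with any channel. If $S\colon AB\to BA$ is the swap, then
$$\langle W\otimes X,S\rangle=\langle W,X\rangle. \tag{1}$$

### B. Resource theories and the FCME

**Definition 1.** A **monoidal QRT** consists of a set of systems, containing $\#$ and closed under forming composites, together with a nonempty, closed and convex set $\mathcal O^{A\to B}$ of channels for each pair of systems. These *free operations* contain the identities and swaps and are closed under composition and tensor product. The theory is **affine** if every channel in the linear span of $\mathcal O^{A\to B}$ is free, for all $A$ and $B$.

Nonemptiness means that discarding is free and that every system has a free state. Covariant, Gibbs-preserving and no-signalling channels give examples of affine theories.

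In its dual form [1], the FCME of a state $\rho$ on $AB$ is
$$H^{\mathcal O}_{\min}(B|A)_\rho=-\log\max_{\Psi\in\mathcal O^{A\to B}}\mathrm{tr}[J_\Psi\rho].$$
Its regularization is $\lim_n\frac1nH^{\mathcal O}_{\min}(B^n|A^n)_{\rho^{\otimes n}}$.

**Definition 2.** The theory is **additive** if, for all systems and all states $\rho$ on $AB$ and $\tau$ on $A'B'$,
$$H^{\mathcal O}_{\min}(BB'|AA')_{\rho\otimes\tau}=H^{\mathcal O}_{\min}(B|A)_\rho+H^{\mathcal O}_{\min}(B'|A')_\tau. \tag{2}$$
It is **locally additive** if, for each choice of systems, Eq. (2) holds for all $\rho$ and $\tau$ in some neighbourhoods of the uniform states.

We represent $\rho$ by a map running backwards, from $B$ to $A$:
$$\Lambda_\rho[y]:=\big(\mathrm{tr}_B[\rho\,(I\otimes y)]\big)^\top .$$
This is a bijection between positive semidefinite operators and CP maps. It respects tensor products and satisfies $\mathrm{tr}[J_\Psi\rho]=\langle\Lambda_\rho,\Psi\rangle$. The FCME is therefore $-\log h(\Lambda_\rho)$, where
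$$h(\Lambda):=\max_{\Psi\in\mathcal O^{A\to B}}\langle\Lambda,\Psi\rangle .$$
The function $h$ is sublinear, monotone in the CP order, and invariant under reordering tensor factors. For CP maps, product strategies give $h(\Lambda\otimes\Lambda')\ge h(\Lambda)h(\Lambda')$. Additivity means that equality always holds.

## III. First Consequences of Additivity

Throughout this section, $\mathcal O$ is a monoidal QRT.

**Proposition 1.** *If Eq. (2) holds whenever $\tau=\rho$, then $\mathcal O$ is additive. In particular, $\mathcal O$ is additive if and only if its FCME equals its regularization on every state.*

**Proposition 2.** *If $\mathcal O$ is additive, then every channel $\Lambda\colon B\to A$ with $h(\Lambda)\le1$ is free. In particular, every state is free.*

The proofs are in Appendix A. The hypothesis $h(\Lambda)\le1$ limits the free operations from $A$ to $B$, while the conclusion supplies a free operation from $B$ to $A$.

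**Corollary 1.** *If some state is not free, then there are systems $A,B$ and a state $\rho$ with*
$$H^{\mathcal O}_{\min}(B^2|A^2)_{\rho^{\otimes2}}<2H^{\mathcal O}_{\min}(B|A)_\rho .$$

A violation on two *different* states is implicit in Ref. [1, Corollary 3], which shows that an independent resourceful state lowers the FCME. Corollary 1 shows that regularization is unavoidable as well. What remains is to understand theories that restrict operations while leaving all states free.

## IV. Additivity and the Ordering of Observables

### A. Graded theories

**Definition 3.** A **scale** is a commutative monoid $(\mathbb T,+,0)$ with a total order, such that $0$ is the least element, addition is monotone, and
$$s<s'\ \text{ and }\ t<t'\quad\Longrightarrow\quad s+t<s'+t'. \tag{3}$$
A **grading** assigns a degree $\deg a\in\mathbb T$ to every nonzero observable of every system. The sets $V^A_t:=\{0\}\cup\{a\in\mathbb H^A:\deg a\le t\}$ must satisfy the following conditions:

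1. each $V_t^A$ is a subspace;
2. $V_0^A=\mathbb RI$;
3. $V^{AB}_t=\sum_{r+s\le t}V_r^A\otimes V_s^B$.

**Definition 4.** Fix a grading.

- A map $X\colon A\to B$ is **nonraising** if $X^\dagger[V^B_t]\subseteq V^A_t$ for all $t$.
- A map $N$ is **lowering** if $\deg N^\dagger[a]<\deg a$ whenever $N^\dagger[a]\ne0$.
- A channel $\Gamma$ is **strict** if $\Gamma-\Pi$ is lowering.

The **graded theory** $\mathcal O_{\deg}$ consists of all nonraising channels.

Condition (3) holds both for ordinary addition and for the operation $\max$. This allows examples of quite different kinds.

*Causal order.* Divide several parties into groups $1,\dots,m$, and take $\mathbb T=\{0,\dots,m\}$ with the operation $\max$. Let $V_t^A$ consist of the observables supported on the first $t$ groups. The nonraising channels are those whose first $t$ groups of outputs do not depend on later inputs, for every $t$. We call this a **causal theory**. The case $m=1$ is unrestricted quantum theory.

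*Detection of coherence.* Take $\mathbb T=\{0,1,2\}$ with $\max$, and let $V_1^A$ be the diagonal observables. The nonraising channels are the detection-incoherent operations [19].

*Pauli weight.* On registers of qubits, take $\mathbb T=(\mathbb N,+)$ and let $V_t^A$ be spanned by the Pauli strings of weight at most $t$. A channel is nonraising if the $t$-qubit marginals of its input determine those of its output, for every $t$. All qubits are treated alike, so no temporal order is involved.

**Theorem 1.** *For every grading, $\mathcal O_{\deg}$ is an additive affine monoidal QRT, and*
$$2^{-H^{\mathcal O_{\deg}}_{\min}(B|A)_\rho}=\min\{\lambda:\ \Lambda_\rho\le\lambda\Gamma\ \text{ for some strict channel }\Gamma\colon B\to A\}. \tag{4}$$

The proof is in Appendix B. As an illustration, consider the Pauli-weight theory and let $A$ hold two uniformly random bits. If $B$ holds the first bit, the FCME is $0$. If $B$ holds their parity, then $2\Lambda_\rho$ is a strict channel and the FCME is $1$.

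### B. Every additive theory has a grading

**Theorem 2.** *Let $\mathcal O$ be a locally additive monoidal QRT. Then there is a grading such that, for all $A$ and $B$, the linear span of $\mathcal O^{A\to B}$ is the space of all nonraising maps from $A$ to $B$. If $\mathcal O$ is additive, then every strict channel is free.*

The proof is in Appendix C. It constructs the scale from the theory itself, without assuming any parties or notion of time. Combining Theorems 1 and 2 gives the following classification.

**Corollary 2.** *For an affine monoidal QRT $\mathcal O$, the following are equivalent.*

1. *The FCME is additive on two copies of every state.*
2. *$\mathcal O$ is additive.*
3. *$\mathcal O$ is locally additive.*
4. *$\mathcal O=\mathcal O_{\deg}$ for some grading.*

In two situations the classification is more explicit.

**Corollary 3.** *Let $\mathcal O$ be an additive affine monoidal QRT.*

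1. *If only finitely many degrees occur, then addition of these degrees is the operation $\max$.*
2. *If the systems are the registers of qubits and all single-qubit unitaries are free, then $\mathcal O$ is either unrestricted quantum theory or the Pauli-weight theory.*

The proof is at the end of Appendix C.

## V. Multipartite Theories

Fix finitely many parties. Call a monoidal QRT **multipartite** if its systems are all tuples of local systems, composed party by party, and every tensor product of local channels is free. We do not assume that the theory is affine. Examples include the closure of local operations and classical communication (LOCC), separable operations, positive-partial-transpose (PPT) operations, and no-signalling operations.

**Theorem 3.** *Let $\mathcal O$ be a multipartite QRT.*

1. *Its regularized FCME is additive if and only if it equals the FCME of a causal theory on the same parties.*
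2. *$\mathcal O$ is additive if and only if it is a causal theory.*

The proof is in Appendix D. For two parties there are exactly three additive theories: the unrestricted one and the two one-way theories. The Choi operators of a one-way theory are those of superchannels [1, Lemma 1]. Up to a dimensional constant, its FCME is therefore the extended conditional min-entropy of Ref. [10]. Thus that dynamic entropy is singled out among restricted static bipartite entropies by additivity alone.

The proof of the first statement gives two necessary conditions. Between any two parties, signalling must be possible in at least one direction. Free states must also reach overlap $2^{-o(n)}$ with $n$ maximally entangled qubit pairs. No-signalling operations fail the first condition. LOCC, separable and PPT operations fail the second, since PPT states have overlap at most $2^{-n}$.

## VI. Additive Theories That Are Not Affine

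Theorem 2 determines only the span of the free operations. We now show that it cannot be strengthened to say that every additive theory is graded.

Let the systems be the registers of qubits, and fix $\kappa\ge1$. Expand an observable in Pauli strings as $a=\sum_Pa_PP$, write $|P|$ for the weight, and set
$$\|a\|_\kappa:=\sum_P\kappa^{|P|}|a_P| .$$
Let $\mathcal O_\kappa$ consist of the channels $\Psi$ with $\|\Psi^\dagger[a]\|_\kappa\le\|a\|_\kappa$ for all $a$.

**Theorem 4.** *The theories $\mathcal O_\kappa$ are pairwise distinct additive monoidal QRTs. Each contains a neighbourhood of $\Pi$ among the channels between any two systems, and none contains the $T$ gate. In particular, none is affine. The theory $\mathcal O_1$ contains every Clifford unitary.*

The proof is in Appendix E. All these theories have the same span, and hence the same order on observables, as unrestricted quantum theory. For $\kappa=1$, the norm is the one that governs simulation by Pauli propagation in the Heisenberg picture [20]. Similar norms give additive measures of magic [21]. The extra step needed here is to complete every CP contraction to a trace-preserving one.

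## VII. Conclusions and Discussions

### A. Summary of results

In a monoidal QRT with additive FCME, every state is free and all linear constraints on the free operations come from a grading of observables. This gives a complete classification for affine theories. For multipartite theories, additivity is equivalent to causal order. The necessary conditions also apply to the static reduction of any dynamic QRT with additive extended FCME [1, Proposition 2], provided that this reduction is monoidal.

### B. Open questions and outlook

A classification of all nonaffine additive theories remains open. A natural special case assumes free classical computation, free classical control and informationally complete free measurements. We do not know whether additivity then forces all channels to be free. It would also be useful to characterize the theories in which additivity is required only when the concerned system $B$ is classical.

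## Appendix A: Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

Let $\Lambda\colon B\to A$ and $\Lambda'\colon B'\to A'$ be CP. Choose free states $\sigma$ on $A$ and $\sigma'$ on $A'$. For any free $\Psi\colon AA'\to BB'$,
$$\langle\Lambda\otimes R_{\sigma'},\Psi\rangle=\langle\Lambda,\mathrm{tr}_{B'}\Psi[\,\cdot\otimes\sigma']\rangle ,$$
and the channel on the right is free. Hence tensoring with a free replacer does not change $h$. Replacing the two maps by $\Lambda\otimes R_{\sigma'}$ and $R_\sigma\otimes\Lambda'$, we may assume that they act between the same systems.

By homogeneity, it suffices to show that $h(\Lambda),h(\Lambda')\le1$ implies $h(\Lambda\otimes\Lambda')\le1$. Let $n$ be a power of two and put $M=\Lambda^{\otimes n}+\Lambda'^{\otimes n}$. Iterating the hypothesis and using sublinearity gives $h(M)\le2$. Therefore
$$h(\Lambda\otimes\Lambda')^n\le h(\Lambda^{\otimes n}\otimes\Lambda'^{\otimes n})\le h(M\otimes M)=h(M)^2\le4 .$$
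Letting $n\to\infty$ proves additivity.

Supermultiplicativity gives
$$h^\infty(\Lambda):=\lim_nh(\Lambda^{\otimes n})^{1/n}=\sup_nh(\Lambda^{\otimes n})^{1/n}.$$
So $h=h^\infty$ implies two-copy additivity, and additivity implies $h=h^\infty$. ∎

### B. Proof of Proposition 2

Suppose $\Lambda$ is not free. By separation, there is a map $\Lambda'\colon A\to B$ with $\langle\Lambda',\Lambda\rangle>h(\Lambda')$. Adding a multiple of $\Pi$ to $\Lambda'$ shifts both sides equally, so we may take $\Lambda'$ to be CP. By Eq. (1) and additivity,
$$h(\Lambda')<\langle\Lambda\otimes\Lambda',S\rangle\le h(\Lambda)h(\Lambda')\le h(\Lambda'),$$
a contradiction. A state is a channel $\#\to A$, and its value of $h$ is its trace, which is $1$. ∎

## Appendix B: Proof of Theorem 1

The subspaces $V_t^A$ form a finite chain. Call a basis $\{e_i\}$ of $\mathbb H^A$ *adapted* if it contains a basis of each of them. The degree of a nonzero observable is then the largest degree in its expansion. By Condition 3 of Definition 3, a product of adapted bases is adapted, and $\deg(a\otimes b)=\deg a+\deg b$.

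**Lemma 1.** *The lowering maps $B\to A$ form the annihilator of the nonraising maps $A\to B$. This requires only Condition 1 of Definition 3.*

*Proof.* Take adapted bases $\{e_i\}$ of $\mathbb H^A$ and $\{f_j\}$ of $\mathbb H^B$. Write $X^\dagger[f_j]=\sum_ix_{ij}e_i$ and $W^\dagger[e_i]=\sum_jw_{ji}f_j$, so that
$$\langle W,X\rangle=\sum_{i,j}x_{ij}w_{ji}. \tag{5}$$
The map $X$ is nonraising exactly when $x_{ij}=0$ for $\deg e_i>\deg f_j$. The map $W$ is lowering exactly when $w_{ji}=0$ for $\deg e_i\le\deg f_j$. These two sets of indices are complementary. ∎

*Proof of Theorem 1.* Identities, swaps and replacers are nonraising. So are composites of nonraising maps and, by the product basis, their tensor products. Thus $\mathcal O_{\deg}$ is an affine monoidal QRT.

By Lemma 1, a strict channel $\Gamma$ pairs to $1$ with every free operation. Hence $\Lambda\le\lambda\Gamma$ implies $h(\Lambda)\le\lambda$.

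Conversely, let $\Lambda\ne0$ be CP and put $\lambda=h(\Lambda)\ge\langle\Lambda,\Pi\rangle>0$. A nonraising CP map $X$ has $X^\dagger[I]\in\mathbb RI$, so it is a nonnegative multiple of a free operation. Therefore $\lambda\Pi-\Lambda$ pairs nonnegatively with every nonraising CP map.

The subspace of nonraising maps meets the interior of the CP cone at $\Pi$. The dual of their intersection is thus the sum of their duals [22, Corollary 16.4.2]. By Lemma 1,
$$\lambda\Pi-\Lambda=Q-\lambda N$$
for some CP map $Q$ and lowering map $N$. Then $\Gamma:=\Pi+N=(\Lambda+Q)/\lambda$ is CP. It preserves the trace because $N^\dagger[I]=0$. So $\Gamma$ is a strict channel with $\Lambda\le\lambda\Gamma$, which proves Eq. (4).

Next, let $\Gamma=\Pi+N$ and $\Gamma'=\Pi+N'$ be strict. Then
$$\Gamma\otimes\Gamma'-\Pi=N\otimes\Pi+\Pi\otimes N'+N\otimes N' .$$
Apply the adjoint of each term to a product basis element $e\otimes f$. The first gives zero or an observable of degree below $\deg e\le\deg e+\deg f$, and the second is similar. The third gives zero or an observable of degree below $\deg e+\deg f$, by Condition (3). Thus $\Gamma\otimes\Gamma'$ is strict.

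Finally, $0\le\Lambda\le\lambda\Gamma$ and $0\le\Lambda'\le\lambda'\Gamma'$ imply $\Lambda\otimes\Lambda'\le\lambda\lambda'\,\Gamma\otimes\Gamma'$. Equation (4) now gives $h(\Lambda\otimes\Lambda')\le h(\Lambda)h(\Lambda')$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3

### A. Proof of Theorem 2

Let $\mathcal L^{A\to B}$ be the real span of $\mathcal O^{A\to B}$, and let $\mathcal N^{B\to A}$ be its annihilator. The family $\mathcal L$ is closed under composition and tensor product.

*Step 1: $\mathcal N$ is closed under tensor product and is contained in $\mathcal L$.* Let $N,N'\in\mathcal N$. For small $\varepsilon>0$, the maps $\Pi\pm\varepsilon N$ and $\Pi\pm\varepsilon N'$ are CP and have $h=1$. Up to normalization, they represent states close to the uniform ones. By local additivity, for every free $\Psi$ and all signs $u,v$,
$$\langle(\Pi+u\varepsilon N)\otimes(\Pi+v\varepsilon N'),\Psi\rangle\le1 .$$
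The average of these four numbers is $\langle\Pi\otimes\Pi,\Psi\rangle=1$, so each equals $1$. Summing them with weights $uv$ gives $\langle N\otimes N',\Psi\rangle=0$. Thus $N\otimes N'\in\mathcal N$.

Now take $N\in\mathcal N^{B\to A}$, $N'\in\mathcal N^{A\to B}$ and $\Psi=S$. Equation (1) gives $\langle N,N'\rangle=0$. So $N$ lies in the annihilator of $\mathcal N^{A\to B}$, which is $\mathcal L^{B\to A}$.

*Step 2: a total preorder.* For nonzero $a\in\mathbb H^A$ and $b\in\mathbb H^B$, write $a\preceq b$ if $a=X^\dagger[b]$ for some $X\in\mathcal L^{A\to B}$. This relation is reflexive and transitive.

Suppose $a\not\preceq b$. Then there is $\delta\in\mathbb H^A$ with $\mathrm{tr}[\delta a]=1$ and $\mathrm{tr}[\delta X^\dagger[b]]=0$ for all $X\in\mathcal L^{A\to B}$. The map $N[y]:=\mathrm{tr}[by]\,\delta$ satisfies $\langle N,X\rangle=\mathrm{tr}[bX[\delta]]=0$ for all such $X$. We have shown that
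$$a\not\preceq b\quad\Longrightarrow\quad b=N^\dagger[a]\ \text{ for some }N\in\mathcal N^{B\to A}. \tag{6}$$
Since $\mathcal N\subseteq\mathcal L$, this gives $b\preceq a$. The preorder is therefore total.

Let $\mathbb T$ be its set of equivalence classes, and let $\deg a$ be the class of $a$. If $\deg b=t$, then $V_t^A=\{X^\dagger[b]:X\in\mathcal L^{A\to B}\}$ is a subspace. This is Condition 1.

Let $0$ be the class of the scalar $1$ on $\#$. The only channel $A\to\#$ is the trace, so $V_0^A=\mathbb RI$, which is Condition 2. Since $A$ has a free state, $1\preceq I$. Together with totality, this makes $0$ the least element.

*Step 3: $\mathcal L$ consists of all nonraising maps.* Elements of $\mathcal L$ are nonraising by construction. We claim that each $N\in\mathcal N^{B\to A}$ is lowering.

Otherwise there is $a$ with $N^\dagger[a]\ne0$ and $a\preceq N^\dagger[a]$. Then $a=(N\circ X)^\dagger[a]$ for some $X\in\mathcal L^{A\to B}$, so $N\circ X$ has eigenvalue $1$. On the other hand, $X\circ(N\circ X)^{k-1}\in\mathcal L^{A\to B}$ by Step 1. Hence
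$$\mathrm{Tr}\big((N\circ X)^k\big)=\langle N,X\circ(N\circ X)^{k-1}\rangle=0\qquad\forall k\ge1 .$$
This makes $N\circ X$ nilpotent, a contradiction.

By Lemma 1, every nonraising map annihilates $\mathcal N$, and so belongs to $\mathcal L$.

*Step 4: $\mathbb T$ is a scale.* Define $\deg a+\deg b:=\deg(a\otimes b)$. This is well defined and monotone because $\mathcal L$ is closed under tensor product. It is associative, has identity $0$, and is commutative because swaps are free.

Suppose $\deg b<\deg a$ and $\deg b'<\deg a'$. By (6), there are $N,N'\in\mathcal N$ with $b\otimes b'=(N\otimes N')^\dagger[a\otimes a']$. Steps 1 and 3 show that $N\otimes N'$ is lowering. This proves Condition (3).

*Step 5: composite systems.* Monotonicity gives $V_r^A\otimes V_s^B\subseteq V_t^{AB}$ when $r+s\le t$. For the converse, expand $c\in V_t^{AB}$ in adapted bases as $c=\sum_{i,j}c_{ij}\,e_i\otimes f_j$.

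The coordinate projections onto $e_i$ and $f_j$ are adjoints of nonraising maps, which lie in $\mathcal L$ by Step 3. Applying their tensor product to $c$ shows that $\deg e_i+\deg f_j\le t$ whenever $c_{ij}\ne0$. This proves Condition 3, so $\deg$ is a grading.

*Step 6: strict channels.* A strict channel has $h=1$ by Lemma 1. If $\mathcal O$ is additive, it is free by Proposition 2. ∎

### B. Proof of Corollary 3

Write $kt$ for the $k$-fold sum of $t$. If $t<2t$, Condition (3) gives $t<2t<4t<\cdots$. If $t$ occurs as a degree, all of these occur on tensor powers.

With finitely many degrees, it follows that $2t=t$ for each of them. For $s\le t$ we then have $t\le s+t\le2t=t$. This proves the first statement.

For the second statement, each subspace $V_t$ on one qubit contains $I$ and is invariant under all unitary conjugations. It is therefore $\mathbb RI$ or the whole space. So the three Pauli operators share a degree $g>0$, and a string of weight $k$ has degree $kg$.

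If $2g=g$, every channel is nonraising. Otherwise the sequence $2^jg$ is strictly increasing. An equality $kg=(k+1)g$ would make it eventually constant, so $kg$ is strictly increasing in $k$. This is the Pauli-weight grading. ∎

## Appendix D: Proof of Theorem 3

Both "if" statements follow from Theorem 1. Assume now that $h^\infty$ is multiplicative. Since $h\le h^\infty$, Eq. (1) gives
$$\langle\Lambda,\Lambda'\rangle\le h^\infty(\Lambda)h^\infty(\Lambda') \tag{7}$$
for CP maps in opposite directions.

*Step 1: the parties are totally preordered.* Write $i\to j$ if some free channel from a system held by $i$ alone to a system held by $j$ alone is not a replacer.

In that case, local preparation and measurement give a free binary classical channel whose output depends on its input. Repetition, local decoding and closedness make a noiseless classical bit from $i$ to $j$ free. The relation is therefore transitive. It is reflexive because local channels are free.

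Suppose neither $i\to j$ nor $j\to i$. Let $\Lambda$ be the noiseless qubit channel from $j$ to $i$, and let $\Lambda'$ be its inverse. Their tensor powers are tested only against replacers, so $h^\infty(\Lambda)=h^\infty(\Lambda')=1$. But $\langle\Lambda,\Lambda'\rangle=4$, which contradicts (7).

The equivalence classes thus form groups $1,\dots,m$, with $i\to j$ exactly when the group of $i$ is no later than that of $j$. Let $\mathcal C$ be the corresponding causal theory, with support function $h_{\mathcal C}$.

*Step 2: $\mathcal O\subseteq\mathcal C$.* Suppose a free $\Psi$ is not in $\mathcal C$. Then there is an observable $b$ supported on the first $t$ groups, for some $t$, such that $\Psi^\dagger[b]$ acts nontrivially on a later party $j$. By linearity, we may take $b$ to be a product of local effects.

Product states span the Hermitian operators. Hence the parties other than $j$ can prepare local inputs for which the partial expectation of $\Psi^\dagger[b]$ is a nonscalar observable of $j$.

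After applying $\Psi$, let the parties in the first $t$ groups measure their effects and send the outcomes to a party $i$ in group $t$. Discard everything else. The resulting free channel shows that $j\to i$, a contradiction.

Therefore $h\le h_{\mathcal C}$. Since $h_{\mathcal C}$ is multiplicative, also $h^\infty\le h_{\mathcal C}$.

*Step 3: entanglement is available with subexponential weight.* Let $\varphi$ be a maximally entangled qubit pair shared by two parties. Let $\Lambda$ prepare $\varphi$, and let $\Lambda'=\mathrm{tr}[\varphi\,\cdot\,]$. Then $h^\infty(\Lambda)=1=\langle\Lambda,\Lambda'\rangle$, so (7) gives $h^\infty(\Lambda')\ge1$.

There are thus free states $\sigma_n$ with $p_n:=\mathrm{tr}[\varphi^{\otimes n}\sigma_n]=2^{-o(n)}$. Twirling by $U\otimes\overline U$, with $U$ Haar distributed on $n$ qubits, is free by convexity and closedness. After twirling, $\sigma_n\ge p_n\varphi^{\otimes n}$.

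*Step 4: $h^\infty\ge h_{\mathcal C}$.* We use the realization theorem for quantum networks [6], [7]. It concerns a channel $A_1\cdots A_m\to B_1\cdots B_m$ whose first $t$ outputs do not depend on later inputs, for every $t$. Such a channel is a concatenation of channels $A_tE_{t-1}\to B_tE_t$, with finite-dimensional memories $E_t$ and trivial $E_0,E_m$.

Apply this to $\Psi\in\mathcal C$. Each group can gather its inputs at one member, apply its channel there, distribute the outputs, and forward the memory. Every transfer goes from some $i$ to some $j$ with $i\to j$, so it can be done by teleportation. Hence $\Psi=\Xi[\,\cdot\otimes\omega]$, where $\Xi$ is free and $\omega$ is a finite product of maximally entangled pairs.

Run $\Xi^{\otimes n}$ with the states from Step 3 in place of $\omega^{\otimes n}$. This gives a free channel $\Psi_n\ge2^{-o(n)}\Psi^{\otimes n}$. For every CP map $\Lambda$,
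$$h(\Lambda^{\otimes n})\ge2^{-o(n)}\langle\Lambda,\Psi\rangle^n .$$
Taking roots and maximizing over $\Psi$ gives $h^\infty\ge h_{\mathcal C}$. With Step 2, this proves the first statement.

If $\mathcal O$ is additive, then $h=h^\infty=h_{\mathcal C}$ on CP maps. Adding multiples of $\Pi$ extends this equality to all maps. Compact convex sets with the same support function coincide, so $\mathcal O=\mathcal C$. ∎

## Appendix E: Proof of Theorem 4

Use the rescaled Pauli strings $\kappa^{-|P|}P$ as the bases in Eq. (5), which holds for any bases. The operator norm of $X^\dagger$ for $\|\cdot\|_\kappa$, and its dual norm, are
$$\mu(X)=\max_j\sum_i|x_{ij}|,\qquad\mu^*(W)=\sum_j\max_i|w_{ji}| .$$
Both are multiplicative under tensor products, and $\mu$ is submultiplicative under composition. Identities and swaps have $\mu=1$. So do replacers, because $|\mathrm{tr}[\sigma P]|\le1\le\kappa^{|P|}$. Thus $\mathcal O_\kappa$ is a monoidal QRT.

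Let $M$ be CP with $\mu(M)\le1$. Then $\|M^\dagger[I]\|_\infty\le\|M^\dagger[I]\|_\kappa\le1$, so
$$\Psi:=M+\mathrm{tr}\big[(I-M^\dagger[I])\,\cdot\,\big]\,\pi$$
is a channel with $\Psi\ge M$. Pauli strings $P\ne I$ are traceless, so $\Psi^\dagger[P]=M^\dagger[P]$ for them. Also $\Psi^\dagger[I]=I$. Hence $\Psi$ is free.

For every CP map $\Lambda$, it follows that
$$h(\Lambda)=\max_{M\ge0,\ \mu(M)\le1}\langle\Lambda,M\rangle=\min_{Q\ge0}\ \max_{\mu(M)\le1}\langle\Lambda+Q,M\rangle=\min_{W\ge\Lambda}\mu^*(W).$$
The middle equality is Lagrange duality, with $\Pi/2$ as a Slater point. If $W$ and $W'$ are optimal for $\Lambda$ and $\Lambda'$, then $W\otimes W'\ge\Lambda\otimes\Lambda'$. Multiplicativity of $\mu^*$ proves additivity.

Since $\Pi^\dagger[P]=0$ for $P\ne I$, every channel sufficiently close to $\Pi$ is free. The $T$ gate sends the Pauli operator $\sigma_x$ to $(\sigma_x\pm\sigma_y)/\sqrt2$. This multiplies the norm by $\sqrt2$, so the $T$ gate is not free. Clifford unitaries permute Pauli strings up to sign, so they belong to $\mathcal O_1$.

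Finally, for $0\le c\le1$, consider the measure-and-prepare channel from two qubits to one with
$$\Psi^\dagger[\sigma_z]=c\,\sigma_z\otimes\sigma_z,\qquad\Psi^\dagger[\sigma_x]=\Psi^\dagger[\sigma_y]=0 .$$
It belongs to $\mathcal O_\kappa$ exactly when $c\le1/\kappa$. The theories are therefore pairwise distinct. ∎

## References

[1] K. Ji and E. Chitambar, "Entropic and operational characterizations of dynamic quantum resources," arXiv:2112.06906.

[2] E. Chitambar and G. Gour, "Quantum resource theories," *Rev. Mod. Phys.* 91, 025001, 2019.

[3] R. König, R. Renner, and C. Schaffner, "The operational meaning of min- and max-entropy," *IEEE Trans. Inf. Theory* 55, 4337, 2009.

[4] I. George and E. Chitambar, "Cone-restricted information theory," arXiv:2206.04300.

[5] E. Chitambar, I. George, B. Doolittle, and M. Junge, "The communication value of a quantum channel," *IEEE Trans. Inf. Theory* 69, 1660, 2023.

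[6] G. Gutoski and J. Watrous, "Toward a general theory of quantum games," in *Proc. STOC*, 2007.

[7] G. Chiribella, G. M. D'Ariano, and P. Perinotti, "Theoretical framework for quantum networks," *Phys. Rev. A* 80, 022339, 2009.

[8] G. Chiribella, "Optimal networks for quantum metrology: semidefinite programs and product rules," *New J. Phys.* 14, 125008, 2012.

[9] G. Chiribella and D. Ebler, "Optimal quantum networks and one-shot entropies," *New J. Phys.* 18, 093053, 2016.

[10] G. Gour, "Comparison of quantum channels by superchannels," *IEEE Trans. Inf. Theory* 65, 5880, 2019.

[11] K. Fang, H. Fawzi, and O. Fawzi, "Generalized quantum asymptotic equipartition," arXiv:2411.04035.

[12] U. Feige, "On the success probability of the two provers in one-round proof systems," in *Proc. Structure in Complexity Theory*, 1991.

[13] M. L. Almeida *et al.*, "Guess your neighbor's input: a multipartite nonlocal game with no quantum advantage," *Phys. Rev. Lett.* 104, 230404, 2010.

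[14] D. Jia and N. Sakharwade, "Tensor products of process matrices with indefinite causal structure," *Phys. Rev. A* 97, 032110, 2018.

[15] P. A. Guérin, M. Krumm, C. Budroni, and Č. Brukner, "Composition rules for quantum processes: a no-go theorem," *New J. Phys.* 21, 012001, 2019.

[16] R. Mittal and M. Szegedy, "Product rules in semidefinite programming," in *Proc. FCT*, 2007.

[17] M. Fukuda and M. M. Wolf, "Simplifying additivity problems using direct sum constructions," *J. Math. Phys.* 48, 072101, 2007.

[18] D. M. J. Calderbank and P. Noppakaew, "Parabolic subalgebras, parabolic buildings and parabolic projection," arXiv:1607.00370.

[19] T. Theurer, D. Egloff, L. Zhang, and M. B. Plenio, "Quantifying operations with an application to coherence," *Phys. Rev. Lett.* 122, 190405, 2019.

[20] P. Rall, D. Liang, J. Cook, and W. Kretschmer, "Simulation of qubit quantum circuits via Pauli propagation," *Phys. Rev. A* 99, 062337, 2019.

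[21] X. Wang, M. M. Wilde, and Y. Su, "Quantifying the magic of quantum channels," *New J. Phys.* 21, 103002, 2019.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
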